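# A Sharp Worst-Case Tracking Threshold for Predictive Safety Filters with Strongly Concave Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive safety filter adds a learned margin to the control barrier function (CBF) condition of a Reduced order Model (RoM) in order to protect a Full order Model (FoM). We ask how slow the tracking controller can be before every margin fails. We consider a single-integrator RoM with unconstrained commands, a nominal controller with Lipschitz constant $L$, a strongly concave barrier with condition number $\chi$, and trackers whose error under constant commands contracts at rate $\lambda$. In dimension at least three, the exact worst-case threshold is $\lambda=(1+\chi)L$, whatever the CBF gain. Above it, one closed-form margin keeps a fixed neighborhood of the central rest state safe for all such trackers, provided the nominal command at the center is small. At the threshold, we construct for each such neighborhood a smooth nonlinear tracker and an open set of initial states in it from which every margin fails, even an unbounded one chosen with full knowledge of the FoM. For a double integrator with a linear tracker whose gain has positive definite symmetric part, margins can handle every compact safe set and nominal controller exactly when the gain is symmetric.

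## 1. Introduction

Many robots are commanded through a velocity interface whose inner loop cannot be redesigned. A CBF safety filter (Ames et al., 2017) is then built for a kinematic RoM, and its output is handed to the existing tracking controller. Whether the robot stays safe depends on the tracking error.

Molnar et al. (2022) showed that safety transfers to the FoM when the filtered command is tracked exponentially at a rate exceeding the CBF gain $\alpha$. Later work obtains such transfers from simulation functions (Cohen et al., 2024; Bousias et al., 2026), recurrent tracking functions (Liu and Mallada, 2025), and composition of certificates (Ames et al., 2026). Di Gregorio et al. (2026) assume, as we do, stability of the inner loop under frozen inputs, and lift a strict barrier condition when that loop is fast enough. These results are sufficient conditions.

Compton, Cohen and Ames (2024) proposed a way to go beyond such conditions. Their *predictive CBFs* tighten the RoM constraint by a margin $\delta(x)$ that depends on the FoM state and is learned from rollouts. Their existence theorem requires a tracking rate above $\alpha$, but their simulations succeed without this requirement. It is therefore natural to ask whether a good enough margin compensates for any stable tracker.

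The difficulty is that a margin moves the command in only one direction, along the gradient of the barrier. It is known that safety filters can produce unbounded trajectories (Mestres et al., 2025). The closest work to ours is that of Choi et al. (2025), who treat the slack in the barrier constraint as a nonnegative input to the internal dynamics and give minimum phase conditions for boundedness. We likewise treat the margin as a control input, and determine when no choice of it can preserve the constraint itself.

### 1.1 Our Contribution

For a single-integrator RoM with unconstrained commands, we prove the following.

- **A lower bound against all margins** (Theorem 2). In dimension $n\ge3$, tracking at rate $\lambda=(1+\chi)L$ with no steady-state error can be too slow to keep a double integrator in an ellipsoid. The initial states can be placed arbitrarily near rest at the center, with a tracker that depends on how near. Both $\lambda/\alpha$ and $\lambda/L$ can be arbitrarily large.
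- **A matching guarantee** (Theorem 1). For strongly concave barriers and $\lambda>(1+\chi)L$, an explicit margin is safe near the central rest state if the nominal command there is small. It depends only on the RoM state. Hence prediction and learning do not improve the worst-case threshold, and $\alpha$ does not enter it.
- **A classification of first-order linear trackers** (Theorem 3 and Example 1). Among gains with positive definite symmetric part, the symmetric ones are exactly those for which margins always suffice on compact safe sets. Rotating the output of a proportional tracker by $45^\circ$ gives failure from rest in a disc whenever $\lambda<2L$.

## 2. Background

We use the layered architecture of Compton et al. (2024). Norms are Euclidean, and $s_+=\max(s,0)$.

**Reduced Order Model (RoM):** The RoM is $\dot z=v$ with $z,v\in\mathbb R^n$. Its nominal controller is $k:\mathbb R^n\to\mathbb R^n$.

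**Full Order Model (FoM):** With its tracking controller, the FoM is $\dot x=F_{\rm cl}(x,v)$, where $F_{\rm cl}$ is locally Lipschitz. Position and velocity are given by $C^1$ projections $z=\Pi(x)$ and $y=\Psi(x)$, and $\dot z=y$ along all solutions. We assume that solutions exist for as long as $z,y,v$ stay bounded. All our counterexamples use the double integrator $x=(z,y)$, $\dot y=K(x,v)$, for which this is automatic.

**Coupling between RoM and FoM:** We measure the tracker independently of the filter.

**Definition 1.** The tracker has *rate* $\lambda>0$ and *offset* $\mu\ge0$ if, for all $x$ and $v$,
$$
(y-v)\cdot\dot y\le-\lambda|y-v|^2+\mu|y-v|,\qquad \dot y=D\Psi(x)F_{\rm cl}(x,v). \tag{1}
$$

Thus $V=|y-v|$ satisfies $\dot V\le-\lambda V+\mu$ under each constant command. The proportional tracker $\dot y=-k_v(y-v)$ has rate $k_v$ and offset zero.

**Safety:** The safe set is $\mathcal C=\{z:h(z)\ge0\}$. We call $h$ *$\chi$-conditioned* if it is $C^2$, $\nabla h(0)=0$, and
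$$
I\preceq-\nabla^2h(z)\preceq\chi I\quad\text{for all } z.
$$
The lower bound $I$ is a normalization of the scale of $h$.

**Predictive safety filters:** Given $\alpha>0$ and a margin $\delta\ge0$, the filter minimizes $|v-k(z)|^2$ subject to $\nabla h\cdot v\ge-\alpha h+\delta$. Its output is
$$
v=k(z)+m\nabla h(z),\qquad m=\frac{(\delta-\alpha h-\nabla h\cdot k)_+}{|\nabla h|^2}\ge0. \tag{2}
$$
Where $\nabla h=0$ and the constraint is feasible, $v=k(z)$.

**Definition 2.** A *run* on $[0,T)$ is a Carathéodory solution of the FoM driven by (2), for some measurable, locally bounded $\delta:[0,T)\to\mathbb R_{\ge0}$. It is *safe* if $z(t)\in\mathcal C$ throughout. A state *admits a safe margin* if some run from it is safe on $[0,\infty)$.

The signal $\delta$ may be chosen with full knowledge of the FoM and the initial state. This covers constant margins, neural networks, and margins updated by online optimization. The predictor of Compton et al. (2024) is the least constant margin whose filtered rollout satisfies a barrier inequality for all time. It is therefore undefined at any state that admits no safe margin.

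**Problem 1.** Fix $n,\alpha,\lambda,L,\chi$. Is there an $\varepsilon>0$ such that every state with $|z|+|y|\le\varepsilon$ admits a safe margin whenever

- the tracker has rate $\lambda$ and offset at most $\varepsilon$,
- $h$ is $\chi$-conditioned and $\mathcal C$ contains the unit ball about the origin, and
- $k$ is $L$-Lipschitz and $|k(0)|\le\varepsilon$?

This asks very little: the robot starts almost at rest at the safest point, and the margin may be arbitrarily conservative.

## 3. The Tracking Threshold

We first give a margin that works above the threshold, and then show that none need exist at it. Proofs are in the appendices.

### 3.1 Safety above the Threshold

**Theorem 1 (An explicit margin).** *Let the tracker have rate $\lambda$ and offset $\mu$, and let $k$ be $L$-Lipschitz. Let $h$ be $\chi$-conditioned, with $\mathcal C\supseteq\{|z|\le R\}$. Suppose that*
$$
\gamma:=\frac{\lambda}{1+\chi}-L>0,\qquad \mu\le\frac{\gamma^2R}{2},\qquad |k(0)|\le R\min\Big\{\frac\gamma4,\sqrt{\alpha\gamma}\Big\}.
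$$
*Define*
$$
f=k+\frac{\lambda}{1+\chi}\nabla h,\qquad \delta_*=\alpha h+\nabla h\cdot f .
$$
*Then $\delta_*\ge0$ on $\mathcal C$, and the margin $\delta_*(z)$ keeps the FoM safe for all time from*
$$
\mathcal S=\big\{x:\ |y-f(z)|^2+|f(z)|^2\le\gamma^2R^2/4\big\}.
$$
*This set contains every state with $|y|+2\lambda|z|\le\gamma R/8$.*

The term proportional to $|\nabla h|^2$ in $\delta_*$ comes from input-to-state safety (Kolathaya and Ames, 2019; Cohen et al., 2024). The proof uses a Krasovskii-type Lyapunov function (Khalil, 2002); see Cothren et al. (2023) for related explicit time-scale conditions. The margin is conservative, since it keeps the filter active everywhere. Its purpose is to identify the constant $1+\chi$.

### 3.2 Nonexistence of Safe Margins

**Theorem 2 (Lower bound against all margins).** *Let $n\ge3$, $\chi\ge1$ and $\lambda,h_0,\varepsilon>0$. Set*
$$
h(z)=h_0-\tfrac12\big(\chi z_1^2+\chi z_2^2+z_3^2+\dots+z_n^2\big),\qquad
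k(z)=\frac{\lambda}{1+\chi}(-z_1,-z_2,z_3,0,\dots,0).
$$
*There are a $C^\infty$ tracker for the double integrator with rate $\lambda$ and offset zero, a time $T_*<\infty$, and a nonempty open set*
$$
\mathcal U\subset\{h>0,\ |z|+|y|<\varepsilon\}
$$
*such that the following hold for every $\alpha>0$.*

*(i) Every safe run from $\mathcal U$ has duration at most $T_*$. In particular, no state in $\mathcal U$ admits a safe margin.*

*(ii) Under a bounded margin signal on $[0,\infty)$, or a bounded continuous feedback $\delta(x)$, every maximal run from $\mathcal U$ leaves $\mathcal C$.*

Take $R=1$ in Theorem 1 and $h_0=\chi/2$ in Theorem 2. The nominal controller of Theorem 2 is $L$-Lipschitz for every $L\ge\lambda/(1+\chi)$, so we obtain:

**Corollary 1.** *For $n\ge3$ and every $\alpha>0$, Problem 1 has a positive answer if and only if $\lambda>(1+\chi)L$.*

**Remark 1 (Where the constant comes from).** The following heuristic guides the construction. Take $k=L(-z_1,-z_2,z_3)$. The command (2) expands the long axis of the ellipsoid at rate $g=L-m$ and contracts the other two at rate $q=L+\chi m$.

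Suppose the robot whirls about the long axis on a very small circle, at speed $u$. Its centripetal acceleration then points along the commanded contraction, and (1) allows $u$ to grow at rate $q-\lambda$. The product $u\,z_3^\chi$ therefore grows at rate
$$
q-\lambda+\chi g=(1+\chi)L-\lambda,
$$
whatever $m$ is. A small margin lets the robot drift out along the axis, and a large one feeds the whirl. The proof makes this cancellation exact even for arbitrarily large and rapidly varying margins.

**Remark 2 (The FoM itself is easy to keep safe).** From $\mathcal U$, the command $v=0$ stops the robot within distance $\varepsilon/\lambda$. Halving $k$ also restores safety for small $\varepsilon$, by Theorem 1. The failure arises because (2) cannot reduce the part of $k$ tangent to the level sets of $h$.

## 4. Application to Linear Trackers

The tracker in Theorem 2 is nonlinear and built for the purpose. We now show that failure of all margins also occurs for
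$$
\dot z=y,\qquad \dot y=-K_v(y-v),\qquad K_v+K_v^\top\succ0. \tag{3}
$$
The double-integrator examples of Compton et al. (2024) take $K_v=k_vI$. Write $M=K_v^{-1}=S+A$, with $S$ symmetric and $A$ skew-symmetric. Then $S\succ0$, and $A=0$ exactly when $K_v$ is symmetric.

**Theorem 3 (Symmetry is necessary and sufficient).** *Consider (3) with any $\alpha>0$.*

*(i) Let $K_v$ be symmetric. For every $C^2$ function $h$ with compact safe set and every locally Lipschitz $k$, every state with $h>0$ admits a safe margin.*

*(ii) Let $K_v$ be nonsymmetric, and set $h=\frac12(1-z\cdot Sz)$ and $k=\Omega S^{-1}Az$. For each state with $h\ge0$ and $Az\ne0$, there is an $\Omega_0$ such that this state admits no safe margin when $\Omega\ge\Omega_0$.*

In (ii), $\nabla h\cdot k=0$, so the nominal controller is safe on the RoM without any filter.

**Example 1 (Misaligned double integrator).** Let $n=2$, and let $J$ be rotation by $90^\circ$. Suppose the output of a proportional tracker is applied with a heading error $\theta\in(0,\pi/2)$:
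$$
K_v=k_v(\cos\theta\,I-\sin\theta\,J),\qquad h=\tfrac12(1-|z|^2),\qquad k=LJz,\quad L>0.
$$
The tracker has rate $\lambda=k_v\cos\theta$ and offset zero, and $\chi=1$. Appendix D proves the following exact alternative.

- If $\lambda\ge2L\sin2\theta$, all states near the origin admit a safe margin.
- If $\lambda<2L\sin2\theta$, no rest state in the disc other than the center admits one. Bounded margins, as in Theorem 2(ii), lead out of the disc.

At $\theta=\pi/4$ the threshold is $\lambda=2L$, matching Theorem 1. At every $z\ne0$ a large margin makes $\ddot h$ as large as desired, so a pointwise feasibility test does not detect this failure.

**Remark 3 (Existence of predictive CBFs).** The existence theorem of Compton et al. (2024) fixes a constant margin $\delta_0$. It assumes a function $V\ge\rho|y-v|$ with $\dot V\le-\lambda V+\mu$ along the *filtered closed loop*. It further requires $\lambda\ge\alpha_x>\alpha$ and $\delta_0\ge C_h\mu/(\alpha_x\rho)$, where $C_h$ bounds $|\nabla h|$ on $\mathcal C$.

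In Example 1 with $\delta_0=0$, the filter is inactive in the disc. The error $e=y-LJz$ satisfies $\dot e=-K_ve-LJe+L^2z$, so $V=|e|$ obeys $\dot V\le-\lambda V+L^2$ there. The unbuffered loop thus has bounded tracking in the disc at a rate that may far exceed $\alpha$, and yet every margin can fail. Their last inequality is therefore a real restriction: $\mu$ depends on $\delta_0$, and enlarging $\delta_0$ need not satisfy it.

## 5. Conclusion

For a single-integrator RoM with a strongly concave barrier in dimension at least three, a margin can be guaranteed uniformly over trackers, in the sense of Problem 1, exactly when $\lambda>(1+\chi)L$. At or below this threshold, longer rollouts and better learning cannot supply such a guarantee. Scaling down the nominal controller can, which suggests learning that factor along with the margin.

The scope of the lower bound is limited in three ways. It assumes unconstrained commands. It concerns bounded safe sets, and says nothing about the exterior of an obstacle. Its tracker depends on $\varepsilon$, and its initial states are slow but not at rest. For $\chi>1$, we have not determined the exact threshold in the plane or within the class of linear trackers.

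## Appendix A. Proof of Theorem 1

Put $m_*=\lambda/(1+\chi)$, so that $\lambda-\chi m_*=m_*=L+\gamma$. Strong concavity gives $z\cdot\nabla h\le-|z|^2$, and hence $|\nabla h|\ge|z|$.

**The margin is nonnegative.** Since $|k(z)|\le|k(0)|+L|\nabla h|$,
$$
\delta_*\ge\alpha h+\gamma|\nabla h|^2-|k(0)|\,|\nabla h|.
$$
If $z\in\mathcal C$ and $|z|\ge R/4$, then $\gamma|\nabla h|\ge|k(0)|$, so $\delta_*\ge0$.

Now let $|z|\le R/4$. We have $h(0)\ge R^2/2$, because $0\le h\le h(0)-R^2/2$ on the sphere of radius $R$. Concavity gives $h(z)\ge\frac34h(0)+\frac14h(4z)\ge3R^2/8$. Therefore $\delta_*\ge3\alpha R^2/8-|k(0)|^2/(4\gamma)>0$.

**The set $\mathcal S$ is invariant.** By (2), the margin $\delta_*$ produces $v=f(z)$. Put $e=y-v$, $\Phi=|e|^2+|v|^2$ and $P=-\nabla^2h(z)$. Along a solution, almost everywhere,
$$
\dot v=\tfrac{d}{dt}k(z)-m_*P(v+e),\qquad \big|\tfrac{d}{dt}k(z)\big|\le L|v+e|.
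$$
Symmetry of $P$ gives $(v-e)\cdot P(v+e)\ge|v|^2-\chi|e|^2$. Also $|v-e|\,|v+e|\le\Phi$. Using (1),
$$
\begin{aligned}
\tfrac12\dot\Phi&=e\cdot\dot y+(v-e)\cdot\dot v\\
&\le-\lambda|e|^2+\mu|e|+L\Phi-m_*|v|^2+\chi m_*|e|^2\\
&\le-\gamma\Phi+\mu\sqrt\Phi .
\end{aligned}
$$
Since $\mu/\gamma\le\gamma R/2$, the inequality $\sqrt\Phi\le\gamma R/2$ persists.

**The set $\mathcal S$ is safe.** From $z\cdot f(z)\le|k(0)||z|-\gamma|z|^2$ we get $\gamma|z|\le|f(z)|+|k(0)|$. Hence $|z|\le3R/4$ on $\mathcal S$. The signals $z,y,v$ are bounded, so the solution exists for all time.

Finally, $f$ has Lipschitz constant at most $L+\chi m_*\le\lambda$. Thus
$$
\sqrt\Phi\le|y|+\sqrt2\,|f(z)|\le|y|+2\lambda|z|+\sqrt2\,\gamma R/4.
$$
The last claim follows from $1/8+\sqrt2/4<1/2$. ∎

## Appendix B. Proof of Theorem 2

We construct the tracker together with a function $W$ that increases along every safe run, following Chetaev's approach to instability (Khalil, 2002). Whirl instabilities of damped rotating systems are classical (Krechetnikov and Marsden, 2007). Here the tracker must sustain one against every margin while obeying (1).

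By rescaling time and length, we may assume $\lambda=1$ and $h_0=1/8$. This only changes $\alpha$, $\delta$ and $\varepsilon$ by constant factors. Then $|z|\le1/2$ on $\mathcal C$. We take $n=3$ until the last step.

**Step 1: Coordinates and constants.** Let $r=|z|$, let $\varphi$ be the angle from the positive $z_3$-axis, and let $\vartheta$ be the azimuth. In the orthonormal spherical frame, write
$$
y=p\,e_r+w\,e_\varphi+u\,e_\vartheta,\qquad b=v\cdot e_r,\qquad v_\varphi=v\cdot e_\varphi .
$$
For $0<\varphi<\pi/2$, define
$$
\eta=\tan\varphi,\qquad \sigma=\frac1{1+\chi\eta^2},\qquad j=(\chi-1)\sigma .
$$
Fix the constants
$$
\varepsilon_0=\tfrac14\min\{\varepsilon,\chi^{-1/2}\},\qquad c=\frac{\varepsilon_0^{\chi+1}}{25},\qquad \varphi_0=\frac13\arctan\frac{c^2}{4\chi},\qquad \ell=3c^2\varphi_0 .
$$
Then $c<1$ and $\ell\le c^2$. Define
$$
W=r^\chi(u+cp),\qquad
\mathcal N=\{0<r\le1,\ \ \varphi_0\le\varphi\le3\varphi_0,\ \ |rw|\le\ell,\ \ W\ge24c\}.
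$$
Since $u+cp\le\sqrt2\,|y|$, on $\mathcal N$ we have
$$
\chi\eta\le\frac{c^2}{4},\qquad 1\le\frac1r\le\frac1{r^\chi}\le\frac{u+cp}{24c}\le\frac{|y|}{16c}. \tag{4}
$$
So bounded subsets of $\mathcal N$ stay away from $r=0$, and $\mathcal N$ is closed in $\mathbb R^6$. As $\nabla h\ne0$ on $\mathcal N$, the set
$$
\Sigma=\{(z,y,v):\ (z,y)\in\mathcal N,\ \ v=k(z)+m\nabla h(z)\text{ for some }m\ge0\}
$$
is closed in $\mathbb R^9$.

**Step 2: The available commands.** On $\Sigma$ we have $v=(-qz_1,-qz_2,gz_3)$, where
$$
q=\frac1{1+\chi}+\chi m,\qquad g=\frac1{1+\chi}-m,\qquad q+\chi g=1 .
$$
Resolving $v$ perpendicular and parallel to the axis gives $qr=-b-v_\varphi/\eta$ and $gr=b-\eta v_\varphi$. Consequently
$$
v\cdot e_\vartheta=0,\qquad v_\varphi=-\sigma\eta\big(r-(\chi-1)b\big),\qquad b\le\tfrac12 . \tag{5}
$$
The last inequality uses $|k|\le1/2$ and $\nabla h\cdot e_r<0$.

**Step 3: The tracker.** For $r>0$ and $0<\varphi<\pi/2$, define the smooth acceleration $a=a_1+a_2$ by
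$$
\begin{aligned}
a_1&=\frac ur\Big[\frac{w\,e_\vartheta-u\,e_\varphi}{\eta}+j\,(u\,e_r-p\,e_\vartheta)\Big],\\
a_2&=2(b-p)(e_r-c\,e_\vartheta)-2cu\,(e_r+c\,e_\vartheta).
\end{aligned}
$$
We claim that
$$
(v-y)\cdot a>|v-y|^2\quad\text{on }\Sigma. \tag{6}
$$
By direct computation and (5),
$$
y\cdot a_1=0,\qquad v\cdot a_1=\frac{u^2}{r}\Big(jb-\frac{v_\varphi}{\eta}\Big)=\sigma u^2,\qquad (v-y)\cdot a_2=2(b-p)^2+2c^2u^2 .
$$
Put $E=\sqrt{(b-p)^2+u^2}$. Since $1-\sigma\le\chi\eta^2\le c^2$,
$$
\begin{aligned}
(v-y)\cdot a-|v-y|^2&=(b-p)^2+(2c^2-1+\sigma)u^2-(v_\varphi-w)^2\\
&\ge c^2E^2-(v_\varphi-w)^2 .
\end{aligned} \tag{7}
$$
To bound the last term, let $\xi=u+c(p-b)$, so that $\xi\le\sqrt2E$. By (4) and $b\le1/2$,
$$
\xi\ge c(24-b)\ge c(1+|b|)>0,\qquad u+cp=\xi+cb\le2\xi .
$$
It follows from (4) and (5) that
$$
|v_\varphi|\le\chi\eta(1+|b|)\le\frac{c\xi}{4},\qquad |w|\le\frac{\ell}{r}\le c^2\,\frac{2\xi}{24c}=\frac{c\xi}{12}.
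$$
Hence $(v_\varphi-w)^2\le c^2\xi^2/9\le2c^2E^2/9$. Since $E>0$, (7) proves (6).

Let $O\subset\mathbb R^9$ be the open set on which $a$ is defined and the strict inequality in (6) holds. It contains the closed set $\Sigma$. Choose a smooth $\psi:\mathbb R^9\to[0,1]$ that equals one on $\Sigma$ and has support in $O$. Define
$$
K(x,v)=\psi\,a+(1-\psi)(v-y).
$$
This function is smooth on $\mathbb R^9$, and $(v-y)\cdot K\ge|v-y|^2$ everywhere. It is therefore a tracker with rate one and offset zero.

**Step 4: Growth of $W$.** While a run is in $\mathcal N$, (2) gives $\dot y=a$ almost everywhere. The spherical components of acceleration are
$$
\begin{aligned}
\dot y\cdot e_r&=\dot p-\frac{u^2+w^2}{r},\\
\dot y\cdot e_\varphi&=\dot w+\frac{pw}{r}-\frac{u^2}{\eta r},\\
\dot y\cdot e_\vartheta&=\dot u+\frac{pu}{r}+\frac{uw}{\eta r}.
\end{aligned}
$$
We also have $\dot r=p$ and $\dot\varphi=w/r$. Comparing with $a$ shows that $rw$ is constant and
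$$
\begin{aligned}
\dot p&=\frac{(1+j)u^2+w^2}{r}+2(b-p)-2cu,\\
\dot u&=-\frac{(1+j)pu}{r}-2c(b-p)-2c^2u .
\end{aligned}
$$
The margin enters only through $b$, which cancels in $\dot u+c\dot p$. We obtain
$$
\dot W=r^{\chi-1}\Big[c\big(\chi p^2+(1+j)u^2+w^2\big)+(\chi-1-j)pu-4c^2ru\Big].
$$
The first term in the bracket is at least $c|y|^2$. The second is at least $-c|y|^2/4$, because
$$
0\le\chi-1-j=(\chi-1)(1-\sigma)\le\chi^2\eta^2\le c/2 .
$$
The third is at least $-c|y|^2/4$, because $r\le1$ and $|y|\ge16c$. Using $W^2\le2r^{2\chi}|y|^2$, we conclude that
$$
\dot W\ge\frac c2\,r^{\chi-1}|y|^2\ge\frac{c\,W^2}{4r^{\chi+1}}\ge\frac{c\,W^2}{4r^2}. \tag{8}
$$
If the run stays in $\mathcal N$ on $[0,t]$, dividing (8) by $W^2$ and integrating gives
$$
t\le\int_0^t\frac{d\tau}{r^2}\le\frac{4}{cW(0)}\le\frac1{6c^2}=:T_*,\qquad
|\varphi(t)-\varphi(0)|\le\ell\int_0^t\frac{d\tau}{r^2}\le\frac{\varphi_0}{2}. \tag{9}
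$$

**Step 5: Proof of (i).** Let
$$
\mathcal U=\big\{z\ne0,\ \ h>0,\ \ |z|+|y|<\varepsilon,\ \ |\varphi-2\varphi_0|<\varphi_0/2,\ \ |rw|<\ell,\ \ W>24c\big\}.
$$
This is an open subset of $\mathcal N$. It contains the states with $r=u=\varepsilon_0$, $p=w=0$ and $\varphi=2\varphi_0$, for which $W=25c$.

Consider a safe run from $\mathcal U$ on $[0,T)$. While it is in $\mathcal N$, the function $W$ increases, $rw$ is constant, $r\le1/2$, and (9) keeps $\varphi$ strictly between $\varphi_0$ and $3\varphi_0$. At a first exit time, the state would lie in the closed set $\mathcal N$ and satisfy all its defining inequalities strictly. It would be an interior point, a contradiction. So the run stays in $\mathcal N$, and (9) gives $T\le T_*$.

**Step 6: Proof of (ii).** Suppose that $\delta\le\delta_{\max}$ and that a maximal run from $\mathcal U$ is safe. By Step 5, it stays in $\mathcal N$ and has finite duration. From (2), $h\ge0$, $|\nabla h|\ge r$ and (4),
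$$
|b|\le|v|\le2|k|+\frac{\delta_{\max}}{r}\le1+\frac{\delta_{\max}}{16c}|y| .
$$
Moreover,
$$
\tfrac12\tfrac{d}{dt}|y|^2=y\cdot a_2=2b(p-cu)-2p^2-2c^2u^2\le b^2 .
$$
By Grönwall's inequality, $y$ and $v$ are bounded. By (4), $r$ is bounded away from zero. The state therefore has a limit with $z\ne0$ at the final time, and the run can be continued. This contradicts maximality.

**Step 7: Higher dimensions.** For $n>3$, use $K$ on the first three coordinates and $\dot y_i=v_i-y_i$ on the others. The combined tracker has rate one. The first three components of the command still have the form in Step 2, and safety still implies $r\le1/2$ for those coordinates. Steps 4–6 therefore apply to them unchanged, with the conditions $h>0$ and $|z|+|y|<\varepsilon$ in $\mathcal U$ imposed on the full state. In Step 6 the remaining velocities are bounded because $v$ is. ∎

## Appendix C. Proof of Theorem 3

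**(i)** Let $\bar k=\max_{\mathcal C}|k|$ and $\Gamma=1+\bar k^2/(4\alpha)$. On $\{h>0\}$, define
$$
\delta=\alpha h+\nabla h\cdot k+\Gamma\frac{|\nabla h|^2}{h}\ \ge\ \Big(\alpha-\frac{\bar k^2}{4\Gamma}\Big)h\ \ge0 .
$$
The filter returns $v=k+\Gamma\nabla h/h$. We use the energy argument for artificial potentials (Khatib, 1986). Since $M$ is symmetric and $M\dot y=v-y$,
$$
\frac{d}{dt}\Big(\tfrac12\,y\cdot My-\Gamma\log h\Big)=-|y|^2+y\cdot k\le\bar k^2/4 .
$$
The function $h$ is bounded above on $\mathcal C$. Hence $|y|$ and $1/h$ stay bounded on bounded time intervals, and the solution exists for all time with $h>0$.

**(ii)** Put $\xi=S^{-1}Az$. Every run satisfies $M\dot y+y=\Omega\xi-mSz$. Skew-symmetry of $A$ gives
$$
\xi\cdot Sz=0,\qquad \dot\xi\cdot My=\dot\xi\cdot S\dot\xi,\qquad \xi\cdot My=(\xi-z)\cdot S\dot\xi . \tag{10}
$$
Let $s$ be the smallest eigenvalue of $S$. For $\Omega>0$, define
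$$
W=\xi\cdot(My+z)+\tfrac12\sqrt{s\Omega}\,|\xi|^2 .
$$
By (10), $m$ drops out of the derivative, and Young's inequality gives
$$
\begin{aligned}
\dot W&=\dot\xi\cdot S\dot\xi+\Omega|\xi|^2+\dot\xi\cdot z+\sqrt{s\Omega}\;\xi\cdot\dot\xi\\
&\ge\frac s4|\dot\xi|^2+\frac\Omega2|\xi|^2-\frac{|z|^2}{s}.
\end{aligned}
$$
On $\mathcal C$, both $z$ and $\xi$ are bounded. The last identity in (10) then gives $|W|\le C(1+|\dot\xi|+\sqrt\Omega\,|\xi|)$. So along safe runs
$$
\dot W\ge c_1W^2-c_2,
$$
where $C,c_1,c_2>0$ depend only on $K_v$.

For a fixed initial state with $Az\ne0$, we have $W(0)\to+\infty$ as $\Omega\to\infty$. Once $W(0)\ge\sqrt{2c_2/c_1}$, the inequality $\dot W\ge c_1W^2/2$ holds throughout every safe run. No such run exists on $[0,\infty)$. ∎

## Appendix D. Proof of the Claims in Example 1

Here $M=sI+\beta J$, with $s=\cos\theta/k_v$ and $\beta=\sin\theta/k_v$. Every run satisfies
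$$
M\dot y+y=LJz-mz .
$$
The condition $\lambda<2L\sin2\theta$ is equivalent to $4\beta L>1$.

**The case $4\beta L>1$.** We use a quadratic form that increases for every time-varying gain $m$, in the spirit of the instability criteria of Brockett and Lee (1967). Choose $c>0$ with $1+4c^2<4\beta L$, and let $W=Jz\cdot My+c|z|^2$. Then
$$
\dot W=\beta|y|^2+L|z|^2+(2cz-Jz)\cdot y .
$$
Since $|2cz-Jz|=\sqrt{1+4c^2}\,|z|$, this form is positive definite in $(z,y)$. Also $|W|\le C|z|(|z|+|y|)$ for a constant $C$. In the disc it follows that $\dot W\ge c_1W^2$ for some $c_1>0$.

At a rest state with $z\ne0$, we have $W(0)=c|z|^2>0$. Every safe run from it therefore has duration at most $1/(c_1W(0))$.

Along such a run, $W\ge W(0)$ gives $1/|z|\le C(1+|y|)/W(0)$. If the margin is bounded, (2) shows that $|v|$ grows at most linearly in $|y|$. The continuation argument of Appendix B, Step 6, then shows that every maximal run leaves the disc.

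**The case $4\beta L\le1$.** Let $\omega$ be a real root of $\beta\omega^2-\omega+L=0$. The margin $\delta=\alpha h+s\omega^2|z|^2$ is nonnegative in the disc and produces $m=s\omega^2$. Identifying $\mathbb R^2$ with $\mathbb C$, the closed loop is
$$
(s+i\beta)\ddot z+\dot z+(s\omega^2-iL)z=0 .
$$
One characteristic root is $i\omega$. The roots sum to $-1/(s+i\beta)$, so the other has real part $-\lambda$. Hence $\sup_{t\ge0}|z(t)|\le C'(|z(0)|+|y(0)|)$ for a constant $C'$, and all states near the origin remain in the disc. ∎
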